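# Short Proofs of the Steiner-Tree Bound for Minimum-Power Multicast Routing in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wan, Călinescu, and Yi (2004) showed that, for nodes in the plane and a path-loss exponent of at least 2, every $\rho$-approximation algorithm for Steiner trees yields a $c\rho$-approximation for Min-Power Asymmetric Multicast Routing. Here $c$ is a geometric constant, for which they quoted the bounds $6\le c\le 12$. Ambühl (2005) later proved that $c=6$. The difficulty of the theorem lies in bounding $c$, and we give two self-contained ways to do so. The first obtains $c<12$ in one paragraph by packing squares. The second obtains the exact value $c=6$ by counting angles in a Voronoi diagram. The ratio $6\rho$ follows. The bounds are known, and the contribution is their proofs.

**Index Terms**—Approximation algorithms, minimum spanning tree, multicast routing, Voronoi diagram.

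## I. INTRODUCTION

A node of an ad hoc wireless network runs on a battery, and a single transmission reaches every node within the range that it selects. In the usual model, range $r$ costs power $r^\kappa$. A routing must therefore balance a few long transmissions against many short ones. Throughout this paper, the nodes form a finite set $V$ of points in the Euclidean plane, and $\kappa\ge2$.

### A. Min-Power Asymmetric Multicast Routing

A session $(s,D)$ consists of a source $s\in V$ and a set of destinations $D\subseteq V\setminus\{s\}$. A routing is an arborescence on a subset of $V$ that is rooted at $s$ and contains $D$. Each node with children pays the $\kappa$th power of the distance to its farthest child. The goal is to minimize the total payment.

Wieselthier *et al.* [14] suggested pruning a broadcast tree. Wan, Călinescu, and Yi [13] showed that the resulting heuristics can lose a factor linear in $|V|$. They proposed instead to orient an approximate Steiner tree away from $s$. Their main theorem [13, Theorem 5] states that a $\rho$-approximate Steiner tree gives a $c\rho$-approximate routing.

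The constant $c$ is the supremum of $\sum_e\|e\|^2$ over Euclidean minimum spanning trees (MSTs) of finite sets that lie in a unit disk and contain its center. A regular hexagon with its center shows that $c\ge6$. The definition printed in [13] omits the center, although only sets containing it are used there. We cover that reading too.

### B. Bounds on the Constant

The reduction in [13] is short, and the upper bound on $c$ is imported from Wan *et al.* [12]. That proof packs rhombi along the MST edges, following Gilbert and Pollak [7], and estimates how much of their area leaves the disk. Klasing *et al.* [9] corrected its constant from 12 to 12.15. Flammini *et al.* [4] obtained 8, and with more work 7.45, by growing disks around the components of threshold graphs and integrating the area gained. The bound was lowered to 6.33 in [5].

Ambühl [2] reached 6, and his is the closest earlier work. He erects equilateral triangles on the MST edges, uses the Delaunay triangulation to compare their area with that of an enlarged convex hull, and then bounds the area of that figure. (These outlines of earlier proofs are given from memory.)

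We first prove $c\le2\pi+4\sqrt2<12$, which suffices for the theorem with the range of constants stated in [13]. The proof sorts the points and places one square at each. It needs no geometry of pairs of MST edges and no growth process. The tree used is an ordered nearest neighbor tree, a known construction [1], [8].

We then prove $c=6$. As in [2], the tree is compared with the area of the convex hull plus one term for each side. Here the comparison comes from the fact that the exterior angles of a convex polygon add up to $2\pi$. There is no induction over triangles or over regions enclosed by the tree, and one estimate handles both long and short sides. What remains is an inequality in one variable.

Several ingredients of the second proof are classical: the cotangent weights [3], Weitzenböck's inequality $\cot\alpha+\cot\beta+\cot\gamma\ge\sqrt3$, and integration over a length threshold, as in [4]. Lemma 3 is a spanning-tree analogue of Oler's packing inequality [10], [6]. Angle inequalities on Delaunay triangulations also appear in recent work on packings [15]. The proofs below rely on none of these papers.

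Section II contains the square packing, and Section III contains the sharp bound. Apart from shared notation, they are independent. Section IV derives the routing theorem, and Section V concludes.

## II. PACKING SQUARES GIVES TWELVE

We use two textbook properties of a Euclidean MST:

- It minimizes $\sum_e f(\|e\|)$ over all spanning trees, for every nondecreasing $f$.
- No edge on its path between $p$ and $q$ is longer than $\|pq\|$ (the *path property*).

For a finite nonempty planar set $U$, define

$$w(U)=\min_T\sum_{e\in T}\min(\|e\|,1)^2,$$

where $T$ ranges over the spanning trees of $U$. Every MST attains this minimum. If $U$ lies in a unit disk and contains its center, then the path property, applied to paths from the center, shows that all MST edges have length at most 1. Hence any upper bound on $w$ for subsets of the unit disk is an upper bound on $c$.

*Lemma 1:* If $U$ lies in a unit disk, then $w(U)\le2\pi+4\sqrt2<12$.

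*Proof:* List the points as $p_1,\dots,p_n$ in nondecreasing order of the sum of their two coordinates. Joining each $p_i$ with $i<n$ to a nearest later point gives a spanning tree. Let $\ell_i$ be the smaller of 1 and the length of this edge, and put $\ell_n=1$. We claim that the open squares

$$Q_i=p_i+\left(0,\ell_i/\sqrt2\right)^2$$

are disjoint. Suppose that $Q_i$ meets $Q_j$ with $i<j$, and write $p_j-p_i=(a,b)$. Then $a,b<\ell_i/\sqrt2$. Since $a+b\ge0$, we also have $|a|,|b|<\ell_i/\sqrt2$. Thus $\|p_ip_j\|<\ell_i$, a contradiction. All the squares lie in the Minkowski sum of the disk and $[0,1/\sqrt2]^2$, which consists of four quarter disks, four rectangles, and one square. Therefore

$$\frac12\sum_{i=1}^n\ell_i^2\le\pi+2\sqrt2+\frac12 .$$

As $\ell_n=1$, we get $w(U)\le\sum_{i<n}\ell_i^2\le2\pi+4\sqrt2$. ■

## III. COUNTING ANGLES GIVES SIX

We put weights on the Voronoi diagram of $U$ so that splitting $U$ into $k$ classes always cuts weight at least $2\sqrt3(k-1)$. We then apply this to the classes left by deleting the long edges of an MST.

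### A. Weighting the Voronoi Diagram

Call the points of $U$ *sites*, and let $K$ be their convex hull. In this subsection $U$ is in *general position*: there are at least three sites, no three are collinear, no four are concyclic, and no point of the boundary of $K$ is equidistant from three sites.

The *cell* of a site $p$ consists of the points of $K$ for which $p$ is a nearest site. The cells are convex polygons that tile $K$. A side shared by two cells is a *wall*, and an endpoint of a wall is a *junction*. There are two kinds of junctions.

- An *inner* junction lies in the interior of $K$, on three cells and three walls. It is the circumcenter of the three sites.
- An *outer* junction lies within a side of $K$, on two cells and one wall. The wall is not parallel to that side, since two sites cannot be mirror images in a supporting line of $K$.

Every other vertex of a cell is a corner of $K$. A corner is a site, so it belongs to one cell only.

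Walls and outer junctions are called *separators*. Each separator $z$ lies between the cells of two sites $p,q$, and we write $d_z=\|pq\|$. A wall $e$ and an outer junction $x$ receive the positive weights

$$\lambda_e=\frac{2\|e\|}{d_e},\qquad \lambda_x=\sqrt3\cos\tau_x,$$

where $\tau_x\in[0,\pi/2)$ is the angle between $pq$ and the side of $K$ containing $x$.

When the sites are colored, each cell takes the color of its site. A separator is *mixed* if its two sites have different colors.

*Lemma 2:* If a set in general position is colored with exactly $k$ colors, then the mixed separators have total weight at least $2\sqrt3(k-1)$.

*Proof:* For a junction $x$, let $\eta(x)$ be the sum of the exterior angles at $x$ of those cells whose color occurs only once at $x$. We first show that

$$\sum_x\eta(x)\ge2\pi(k-1).\tag{1}$$

Let $H$ be the convex hull of all cells of one color. A vertex $x$ of $H$ is a vertex of one of these cells, and the exterior angle of $H$ at $x$ is at most that of the cell. If $x$ is a junction, then the color occurs only once at $x$, because any two cells at a junction together fill an angle of at least $\pi$. The exterior angles of the $k$ hulls add up to $2\pi k$, and the corners of $K$ account for at most $2\pi$ of this. This proves (1).

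Next we divide the weight of each wall between its two ends. Let $e$ be the wall between sites $p$ and $q$, and let $m$ be the midpoint of $pq$. The *share* of an end $x$ of $e$ is

$$\frac{2\langle x-m,v\rangle}{d_e},$$

where $v$ is the unit vector pointing from the other end of $e$ toward $x$. A share may be negative, but the two shares add up to $\lambda_e$.

Let $\sigma(x)$ be the sum of the shares that $x$ receives from mixed walls, plus $\lambda_x$ if $x$ is a mixed outer junction. The total mixed weight is $\sum_x\sigma(x)$. By (1), it suffices to prove

$$\sigma(x)\ge\frac{\sqrt3}{\pi}\,\eta(x).\tag{2}$$

Both sides vanish when only one color occurs at $x$, so assume that at least two do.

*Inner junctions.* Let the sites at $x$ form a triangle $pqr$ with angles $\alpha,\beta,\gamma$ at $p,q,r$. The walls are perpendicular to the sides of this triangle, so the three cells have exterior angles $\alpha,\beta,\gamma$ at $x$. For the wall between $p$ and $q$, the vector $v$ points to the side of $pq$ containing $r$. The circumcenter has signed height $\frac12\|pq\|\cot\gamma$ on that side, so the share is $\cot\gamma$. Likewise, the other two shares are $\cot\alpha$ and $\cot\beta$. Now

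$$\cot\beta+\cot\gamma=\frac{2\sin\alpha}{\cos(\beta-\gamma)+\cos\alpha}\ge2\tan\frac\alpha2 .\tag{3}$$

If two colors occur, say with $q$ and $r$ alike, then (3) gives $\sigma(x)\ge\alpha=\eta(x)$. If three occur, then $\eta(x)=\pi$. In that case the three versions of (3) and the convexity of the tangent give

$$\sigma(x)\ge\tan\frac\alpha2+\tan\frac\beta2+\tan\frac\gamma2\ge3\tan\frac\pi6=\sqrt3 .$$

*Outer junctions.* Here $\eta(x)=\pi$. Write $\tau=\tau_x$, and measure heights from the line of the side containing $x$, positively toward $K$. The heights of $p$ and $q$ are nonnegative and differ by $d_x\sin\tau$. Hence $m$ has height at least $\frac12d_x\sin\tau$. Since $v$ points out of $K$, this height equals $\langle x-m,v\rangle\cos\tau$. The share of $x$ is thus at least $\tan\tau$, and

$$\sigma(x)\ge\tan\tau+\sqrt3\cos\tau\ge\sqrt3 .$$

The last inequality is clear for $\tau\ge\pi/3$. For smaller $\tau$, it follows from $\sin\tau+\sqrt3\cos\tau=2\cos(\tau-\pi/6)\ge\sqrt3$. So (2) holds at every junction. ■

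*Lemma 3:* If $U$ is in general position and its convex hull $K$ has side lengths $L_1,\dots,L_h$, then

$$2\sqrt3\,w(U)\le4\operatorname{area}(K)+\sqrt3\sum_{i=1}^hL_i\min(L_i,1).\tag{4}$$

*Proof:* Fix an MST, and let $N(t)$ be the number of its edges longer than $t$. Delete these edges and give each of the $N(t)+1$ components its own color. By the path property, every mixed separator has $d_z>t$. Lemma 2 therefore gives

$$2\sqrt3\,N(t)\le\sum_{z:\,d_z>t}\lambda_z .$$

Multiplying by $2t$ and integrating over $0<t<1$, we obtain

$$2\sqrt3\,w(U)\le\sum_z\lambda_z\min(d_z,1)^2 .$$

A wall $e$ contributes at most $2\|e\|d_e$ to the right side. This is four times the combined area of the two triangles that have base $e$ and one of its sites as apex. Each such triangle lies in the cell of its apex, and no two of them overlap. So the walls contribute at most $4\operatorname{area}(K)$.

Now walk from $A$ to $B$ along a side $AB$ of $K$, of length $L$. At an outer junction $x$, the nearest site changes from some $p$ to some $q$. The component of $q-p$ in the direction of the walk is then positive, and it equals $d_x\cos\tau_x$. The nearest site is $A$ at the start and $B$ at the end, so these components add up to $L$. Moreover,

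$$d_x\le\|xp\|+\|xq\|\le\|xA\|+\|xB\|=L .$$

Hence the junctions on $AB$ contribute at most

$$\sqrt3\sum_x d_x\cos\tau_x\cdot\min(L,1)=\sqrt3\,L\min(L,1).$$

Summing over the sides proves (4). ■

### B. Points in a Disk

*Lemma 4:* If $U$ lies in a unit disk, then $w(U)\le6$. Consequently, $c=6$.

*Proof:* We may assume $|U|\ge3$. Suppose that a site lies on a supporting line of $U$ but not on the circle. Move it along the outward normal of that line until it reaches the circle. Its distance to every other site increases, so $w(U)$ does not decrease. Each move puts one more site on the circle, so the process ends. At that point $K$ is an inscribed polygon, and all sites other than its corners are interior to it.

An arbitrarily small perturbation puts the sites in general position without changing which of them are corners. Both sides of (4) vary continuously under such perturbations, so (4) holds for $U$ itself.

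Let the corners divide the circle into arcs $\theta_1,\dots,\theta_h$, whose sum is $2\pi$. Then $L_i=2\sin(\theta_i/2)$. Adding the signed areas of the triangles at the center gives $\operatorname{area}(K)=\frac12\sum_i\sin\theta_i$. Thus (4) becomes $2\sqrt3\,w(U)\le\sum_i g(\theta_i)$, where

$$g(\theta)=2\sin\theta+2\sqrt3\,\sin\frac\theta2\cdot\min\left(2\sin\frac\theta2,\,1\right).$$

We claim that $g(\theta)/\theta$ is largest at $\theta=\pi/3$, where it equals $6\sqrt3/\pi$. On $[0,\pi/3]$ we have $g(\theta)=2\sqrt3+4\sin(\theta-\pi/3)$. This function is convex there and vanishes at 0, so $g(\theta)/\theta$ is nondecreasing. On $[\pi/3,2\pi)$ we have

$$\frac{g(\theta)}\theta\le2\,\frac{\sin\theta}{\theta}+\sqrt3\,\frac{\sin(\theta/2)}{\theta/2},$$

with equality at $\pi/3$. Both terms are largest at $\pi/3$, because $(\sin y)/y$ decreases on $(0,\pi]$ and is negative on $(\pi,2\pi)$. The claim follows, and so

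$$2\sqrt3\,w(U)\le\frac{6\sqrt3}{\pi}\cdot2\pi=12\sqrt3 .$$

This gives $w(U)\le6$ and hence $c\le6$. The vertices and center of a regular hexagon of side 1 are seven points at mutual distance at least 1, so $c\ge6$. ■

*Remark:* Let $c'$ be defined like $c$, but without requiring the center, as printed in [13]. Since $c'\ge c$, a ratio of $c\rho$ implies a ratio of $c'\rho$. The bound $c'\le12$ also holds. In a disk of radius $1/2$, no distance exceeds 1, and $K$ has area at most $\pi/4$ and perimeter at most $\pi$. Lemma 3 and continuity give $2\sqrt3\sum_e\|e\|^2\le(1+\sqrt3)\pi$ for the MST. Rescaling yields $c'\le2\pi(1+1/\sqrt3)<10$.

## IV. CONSTANT-APPROXIMATION ALGORITHMS

The passage from geometry to routing is that of [12] and [13], and we include it for completeness. Let $G$ be the complete graph on $V$ with edge weights $\omega(e)=\|e\|^\kappa$. The weight of a subgraph is the sum of its edge weights.

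*Lemma 5:* If a session $(s,D)$ has a routing of total power $P$, then $G$ contains a Steiner tree for $\{s\}\cup D$ of weight at most $cP$.

*Proof:* For each node $u$ with children, let $r_u$ be the distance to its farthest child, and let $T_u$ be an MST of $u$ and its children. These points lie in a disk of radius $r_u$ and include its center. So the edges of $T_u$ have length at most $r_u$, and since $\kappa\ge2$,

$$\omega(T_u)\le r_u^{\kappa-2}\sum_{e\in T_u}\|e\|^2\le c\,r_u^\kappa .$$

The union of the trees $T_u$ connects every node of the routing to its parent. It therefore contains a Steiner tree for $\{s\}\cup D$, of weight at most $c\sum_u r_u^\kappa=cP$. ■

Given an algorithm $\mathcal A$ for Steiner trees in graphs, let $\mathcal A_a$ run $\mathcal A$ on $G$ with terminals $\{s\}\cup D$ and direct the resulting tree away from $s$.

*Theorem 6:* Let the nodes lie in the Euclidean plane, and let $\kappa\ge2$. If $\mathcal A$ has approximation ratio $\rho$, then $\mathcal A_a$ has approximation ratio at most $c\rho=6\rho$ for Min-Power Asymmetric Multicast Routing.

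*Proof:* Let $\mathrm{opt}$ be the least power of a routing for the session, and let $T$ be the tree found by $\mathcal A$. Lemma 5 gives $\omega(T)\le c\rho\cdot\mathrm{opt}$. Once $T$ is directed, each node with children pays the weight of one outgoing edge, and different nodes pay for different edges. The total power is thus at most $\omega(T)$. Finally, $c=6$ by Lemma 4. ■

Using Lemma 1 in place of Lemma 4 gives the ratio $c\rho$ with $6\le c<12$, and that proof needs nothing from Section III.

Takahashi and Matsuyama [11] proved that starting from one terminal and repeatedly attaching a nearest remaining terminal by a shortest path gives a Steiner tree of at most twice the minimum weight. The corresponding routing algorithm is called SPF in [13].

*Corollary 7:* For nodes in the plane and $\kappa\ge2$, SPF has approximation ratio at most 12.

## V. SUMMARY

We have proved the main theorem of Wan, Călinescu, and Yi, for planar nodes and $\kappa\ge2$, without importing any bound on its geometric constant. One packing of squares gives the range of constants that they stated. One count of exterior angles gives Ambühl's exact value, and with it the ratio $6\rho$. The separate results of [13] on pruning, on the heuristic MIPF, and on symmetric routing are not treated here.

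The angle count is specific to the plane. We do not know whether a count of solid angles would improve the known bounds in three dimensions.
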